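\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}
\usepackage[top=3cm, bottom=3cm, left=2.3cm, right=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\bfR{{\mathbb R}}
\def\pp{\mathbf{P}}
\def\ee{\mathbf{E}}
\def\dd{\mathrm{d}}
\newcommand{\df}{\stackrel{\mbox{\tiny def}}{=}}

\begin{document}
\title{On the American Put with Interactive Volatility: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assing and Zhao solved the perpetual put problem for a geometric Brownian
motion whose coefficients change when it falls to a given level, and which is
frozen an exponential time later. We give a short proof of their theorem, for
any positive discount rate and arbitrary real drifts, including the uniqueness
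of the exercise levels. For each starting point we write down a martingale which
dominates the discounted gain and meets it at the exercise time. The proof rests
on convexity, optional sampling and the classical It\^o formula. It also shows
that one of the exercise times in the original statement needs a small
correction, and identifies exactly when.
\end{abstract}

\noindent
{\large KEY WORDS}\hspace{0.4cm}
optimal stopping, American put, regime switching, martingale majorant

\vspace{10pt}
\noindent
{\it Mathematics Subject Classification (2020)}:
Primary 60G40; Secondary 60G44, 91G20

\section{Introduction and Results}\label{results}

The subject of this note is the main theorem of Assing and Zhao
\cite[Theorem 1.6]{AZ}, which says when to exercise a put if a fall in the price
of the asset triggers a short spell of different volatility.

Fix $K,s_0,\alpha,\lambda,\sigma_0,\sigma_1>0$ and $\mu_0,\mu_1\in\bfR$.
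In the model of \cite{AZ}, a continuous price process $(S_t,\,t\ge0)$ passes
through three phases:
\begin{itemize}
\item
up to its first visit to $s_0$, it is a geometric Brownian motion with drift
$\mu_0$ and volatility $\sigma_0$;
\item
for an independent exponential time of rate $\lambda$ after that visit, it is a
geometric Brownian motion with drift $\mu_1$ and volatility $\sigma_1$;
\item
from then on it is constant.
\end{itemize}
The phase is recorded by a right-continuous pair $(Y_t,\eta_t)$ taking the values
$(0,1)$, $(1,1)$ and $(1,0)$, respectively. The process $(S,Y,\eta)$ is strong
Markov with respect to its augmented, right-continuous filtration
$({\cal F}_t)$. We write $\pp_{s,y,i}$ for the measure under which it starts from
$(s,y,i)$, where $s>s_0$ if $y=0$.

Let $g(s)=(K-s)^+$, $G_t=e^{-\alpha t}g(S_t)$ and $G_\infty=0$. The problem is to
find
\begin{equation}\label{problem}
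V(s,y,i)\df\sup_\tau\ee_{s,y,i}[G_\tau],
\end{equation}
where $\tau$ runs over all $({\cal F}_t)$-stopping times. We allow $\tau$ to be
infinite. This does not change the supremum, because $G_{t\wedge\tau}\to G_\tau$
boundedly as $t\to\infty$. As in \cite{AZ}, put
\begin{gather*}
\tau_a=\inf\{t\ge0:S_t\le a\},\qquad
\tau_{\eta,0}=\inf\{t\ge0:\eta_t=0\},\\
\tau_{[a,b],0}=\inf\{t\ge0:S_t\in[a,b],\,Y_t=0\}.
\end{gather*}

Let $\gamma^-<0<\gamma^+$ and $\beta^-<0<\beta^+$ be the roots of
\begin{equation}\label{roots}
\tfrac12\sigma_0^2\gamma^2+(\mu_0-\tfrac12\sigma_0^2)\gamma=\alpha
\qquad\mbox{and}\qquad
\tfrac12\sigma_1^2\beta^2+(\mu_1-\tfrac12\sigma_1^2)\beta=\alpha+\lambda,
\end{equation}
and set $b_0=-\gamma^-K/(1-\gamma^-)\in(0,K)$. This is McKean's exercise level
\cite{McKean} for a market which stays in the first phase for ever, though we
shall not use his result. Finally, let
\[
h(s)=\frac{\lambda K}{\alpha+\lambda}-\frac{\lambda s}{\alpha+\lambda-\mu_1}
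\qquad\mbox{or}\qquad
h(s)=\frac{\lambda K}{\alpha+\lambda}
+\frac{\lambda s\log s}{\alpha+\lambda+\sigma_1^2/2},
\]
according as $\mu_1\ne\alpha+\lambda$ or $\mu_1=\alpha+\lambda$.

\begin{theorem}[Assing and Zhao, with the exercise time in (iv) corrected]
\label{main}
Write $v=V(s_0,1,1)$. The following cases cover all parameters and all starting
points.
\begin{itemize}
\item[(i)]
$V(s,1,0)=g(s)$, and it is optimal to stop at once.
\item[(ii)]
The system
\begin{equation}\label{system}
\begin{aligned}
c_1K^{\beta^+}+c_2K^{\beta^-}+h(K)&=d_2K^{\beta^-},\\
c_1\beta^+K^{\beta^+}+c_2\beta^-K^{\beta^-}+Kh'(K)&=d_2\beta^-K^{\beta^-},\\
c_1b_1^{\beta^+}+c_2b_1^{\beta^-}+h(b_1)&=K-b_1,\\
c_1\beta^+b_1^{\beta^+}+c_2\beta^-b_1^{\beta^-}+b_1h'(b_1)&=-b_1
\end{aligned}
\end{equation}
has a unique solution $(c_1,c_2,d_2,b_1)\in\bfR^3\times(0,K)$, and
\[
V(s,1,1)=\begin{cases}
K-s&:\quad 0<s\le b_1\\
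c_1s^{\beta^+}+c_2s^{\beta^-}+h(s)&:\quad b_1<s\le K\\
d_2s^{\beta^-}&:\quad s>K.
\end{cases}
\]
An optimal time is
\[
\rho\df\inf\{t\ge0:S_t\le b_1,\,Y_t=1\}\wedge\tau_{\eta,0},
\]
which under $\pp_{s,1,1}$ is finite and equal to
$\tau_{b_1}\wedge\tau_{\eta,0}$.
\item[(iii)]
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $b_0>s_0$ and $v\ge(K-b_0)(s_0/b_0)^{\gamma^-}$;
\item[(b)] $b_0\le s_0$ and $v>(K-s_0)^+$;
\item[(c)] $b_0\le s_0<K$ and $v=K-s_0$.
\end{itemize}
Then $V(s,0,1)=v\,(s/s_0)^{\gamma^-}$ for $s>s_0$, and $\rho$ is optimal.
Moreover, $\rho=\tau_{b_1}\wedge\tau_{\eta,0}$ under (a) or (b), and
$\rho=\tau_{s_0}$ under (c).
\item[(iv)]
Suppose that $b_0>s_0$ and $K-s_0\le v<(K-b_0)(s_0/b_0)^{\gamma^-}$. Then the
system
\begin{equation}\label{system0}
\begin{aligned}
e_1^*s_0^{\gamma^+}+e_2^*s_0^{\gamma^-}&=v,\\
e_1^*b_*^{\gamma^+}+e_2^*b_*^{\gamma^-}&=K-b_*,\\
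e_1^*\gamma^+b_*^{\gamma^+}+e_2^*\gamma^-b_*^{\gamma^-}&=-b_*
\end{aligned}
\end{equation}
has a unique solution $(e_1^*,e_2^*,b_*)\in\bfR^2\times[s_0,b_0)$, and $b_*=s_0$
if and only if $v=K-s_0$. For $s>s_0$,
\[
V(s,0,1)=\begin{cases}
e_1^*s^{\gamma^+}+e_2^*s^{\gamma^-}&:\quad s<b_*\\
K-s&:\quad b_*\le s\le b_0\\
(K-b_0)(s/b_0)^{\gamma^-}&:\quad s>b_0,
\end{cases}
\]
and $V(s,0,1)>g(s)$ outside $[b_*,b_0]$. The time
$\tau^*=\tau_{[b_*,b_0],0}\wedge\rho$ is optimal. It coincides with
$\tau^\circ=\tau_{[b_*,b_0],0}\wedge\tau_{b_1}\wedge\tau_{\eta,0}$ unless
$b_0<\min(s,b_1)$, and in that case $\tau^\circ$ is not optimal.
\end{itemize}
\end{theorem}

\begin{remark}\rm\label{literature}
\begin{itemize}
\item[(i)]
In \cite{AZ}, the time $\tau^\circ$ is stated to be optimal throughout case (iv).
The level $b_1$ should, however, only be in force once $Y=1$. The slip is
confined to the description of the time: $\tau^*$ is the entry time of the
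stopping region displayed in \cite[Section 2.3]{AZ}, and the value function is
unaffected. Section \ref{discussion} has an example. All other assertions of
their theorem are proved here as stated, together with the uniqueness assertions
of \cite[Lemmas 2.3 and A.3]{AZ}.
\item[(ii)]
Case (ii) is the put with exponential maturity. For risk-neutral drift, Carr
\cite{Carr} wrote its continuation value as a European value plus a multiple of
$s^{\beta^-}$, and we use this decomposition. The case is also a degenerate
instance of the regime switching problems of Guo/Zhang \cite{GZ} and
Jobert/Rogers \cite{JR}; see \cite[Remark 1.7]{AZ} for the scope of their
verification arguments. We know of no earlier proof of the whole theorem other
than that in \cite{AZ}.
\item[(iii)]
The principles behind our proof are known. Bounding a stopping problem by a
martingale is the easy half of the duality of Davis/Karatzas \cite{DaK} and
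Rogers \cite{Rogers}. Finding an exercise level by maximising the ratio of the
gain to a harmonic function is the method of Beibel/Lerche \cite{BL}. Letting the
harmonic majorant depend on the starting point is the technique of
Christensen/Irle \cite{CI}; see also Helmes/Stockbridge \cite{HS} and
\cite[Theorem 4.1]{Chr}. Our treatment of $s<b_1$ is a pathwise form of a
familiar convexity argument, found for example in Jiang/Pistorius
\cite[Section 2.2]{JP}.
\item[(iv)]
What we add is a choice of majorants for this model which needs almost no
checking. The main points are inequality (\ref{tangent}), the comparison which
follows it, and the convexity proof of uniqueness in the Appendix. No result from
the papers mentioned above is assumed.
\end{itemize}
\end{remark}

\section{Proofs}

Fix a starting point. By a {\it majorant} we mean a right-continuous martingale
$M$, with $M_0$ constant, such that $M_t\ge G_t$ for all $t\ge0$. We call it
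{\it exact at} a stopping time $\tau$ if $(M_{t\wedge\tau},\,t\ge0)$ is bounded by
a constant and tends to $G_\tau$ almost surely.

\begin{lemma}\label{exact}
If a majorant $M$ is exact at $\tau$, then the value (\ref{problem}) equals $M_0$,
and $\tau$ is optimal.
\end{lemma}
\begin{proof}
For any stopping time $\tau'$, optional sampling gives
$\ee[G_{t\wedge\tau'}]\le\ee[M_{t\wedge\tau'}]=M_0=\ee[M_{t\wedge\tau}]$.
Let $t\to\infty$. By bounded convergence, $\ee[G_{\tau'}]\le M_0=\ee[G_\tau]$.
\end{proof}

\subsection{Proof of Theorem \ref{main} (i) and (ii)}\label{second}

Case (i) is clear, since $G$ is non-increasing once the price is frozen.

For (ii), write $T=\tau_{\eta,0}$. Under $\pp_{s,1,1}$, the pair $(S,T)$ has the
law of $(sZ_{\cdot\wedge T},T)$, where
$Z_t=\exp(\sigma_1B_t+(\mu_1-\frac12\sigma_1^2)t)$ and $B$ is a Brownian motion
independent of $T$.

\medskip\noindent
{\bf Step 1: the value of waiting until $T$.}
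Set $R(s)=h(s)+c_1s^{\beta^+}$ for $s\le K$, and $R(s)=d\,s^{\beta^-}$ for $s>K$.
As $\beta^+\ne\beta^-$, exactly one pair $(c_1,d)$ makes $R$ and $R'$ continuous
at $K$, and we take this pair. The function $R$ is bounded and satisfies
\[
\tfrac12\sigma_1^2s^2R''+\mu_1sR'-(\alpha+\lambda)R+\lambda g=0
\]
on both sides of $K$, so it is $C^2$. By It\^o's formula,
\[
e^{-(\alpha+\lambda)t}R(sZ_t)
+\int_0^t\lambda e^{-(\alpha+\lambda)u}g(sZ_u)\,\dd u
\]
is a bounded martingale. Letting $t\to\infty$ gives
\begin{equation}\label{european}
R(s)=\ee[e^{-\alpha T}g(sZ_T)]=\ee_{s,1,1}[G_T].
\end{equation}
In particular, $R$ is convex and $0\le R\le\lambda K/(\alpha+\lambda)<K$.

\medskip\noindent
{\bf Step 2: the exercise level.}
The continuous function $s^{-\beta^-}(K-s-R(s))$ is positive for small $s$, tends
to zero as $s\downarrow0$, and is non-positive for $s\ge K$. It therefore attains
a maximum $c_2>0$ at some $b_1\in(0,K)$. So
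\[
U(s)\df R(s)+c_2s^{\beta^-}\ge K-s,\qquad s>0,
\]
with equality at $b_1$. Since $U$ is positive, differentiable and strictly
convex,
\begin{equation}\label{U}
U(b_1)=K-b_1,\qquad U'(b_1)=-1,\qquad U(s)>g(s)\quad\mbox{for }s\ne b_1.
\end{equation}
With $d_2=d+c_2$, the continuity of $U$ and $U'$ at $K$ and the two equalities in
(\ref{U}) are the system (\ref{system}). Lemma A.1 in the Appendix shows that it
has no other solution.

\medskip\noindent
{\bf Step 3: the majorant for $s\ge b_1$.}
By (\ref{roots}), $\ee_{s,1,1}[\eta_te^{-\alpha t}S_t^{\beta^-}]=s^{\beta^-}$ for
all $s$ and $t$, so $\eta_te^{-\alpha t}S_t^{\beta^-}$ is a martingale by the
Markov property. Define
\begin{equation}\label{W}
W_t=\begin{cases}
e^{-\alpha t}U(S_t)&:\quad t<T\\
G_T&:\quad t\ge T.
\end{cases}
\end{equation}
By (\ref{european}) and the Markov property,
$W_t=\ee_{s,1,1}[G_T\,|\,{\cal F}_t]+c_2\eta_te^{-\alpha t}S_t^{\beta^-}$, so $W$
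is a martingale. It dominates $G$, because $U\ge g$ and $G$ is non-increasing
after $T$. Up to the finite time $\rho$ the price stays in $[b_1,\infty)$, where
$U$ is bounded. Also $W_\rho=G_\rho$, since $\rho=T$ or $S_\rho=b_1$. Hence $W$ is
exact at $\rho$, and $W_0=U(s)$.

\medskip\noindent
{\bf Step 4: the majorant for $s<b_1$.}
Write $s=\theta b_1$ with $0<\theta<1$. Then $(S/\theta,Y,\eta)$ has the law of
the process started from $(b_1,1,1)$. Let $\widehat W$ be the martingale
(\ref{W}) built from it, and put $W=\theta\widehat W+(1-\theta)K$. Convexity gives
$g(\theta x)\le\theta g(x)+(1-\theta)K$, so $W$ is a majorant. It is exact at
$\rho=0$, because
\[
W_0=\theta(K-b_1)+(1-\theta)K=K-s.
\]

Lemma \ref{exact} now gives (ii).\qed

\medskip
We note from (ii) and (\ref{U}) that
\begin{equation}\label{v}
v\ge g(s_0),\quad\mbox{with equality if and only if }s_0\le b_1.
\end{equation}
As $b_1<K$, the conditions in (iii) and (iv) exhaust all possibilities.

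\subsection{Proof of Theorem \ref{main} (iii)}\label{first}

From now on we work under $\pp_{s,0,1}$, where $s>s_0$. On
$\{\tau_{s_0}<\infty\}$, the process observed from time $\tau_{s_0}$ onwards
starts from $(s_0,1,1)$. Let $\widetilde W$ be the majorant constructed for this
shifted process in Section \ref{second}, so that $\widetilde W_0=v$.

\begin{lemma}\label{glue}
Let $H(x)=e_1x^{\gamma^+}+e_2x^{\gamma^-}$ satisfy $H\ge g$ on $[s_0,\infty)$ and
$H(s_0)\ge v$. Then
\[
M^H_t\df\begin{cases}
e^{-\alpha t}H(S_t)&:\quad t<\tau_{s_0}\\
e^{-\alpha\tau_{s_0}}\big(H(s_0)-v+\widetilde W_{t-\tau_{s_0}}\big)
&:\quad t\ge\tau_{s_0}
\end{cases}
\]
is a majorant. If $H(s_0)=v$, then on $\{\tau_{s_0}<\infty\}$ it is bounded by a
constant during $[\tau_{s_0},\rho]$, and $M^H_\rho=G_\rho$.
\end{lemma}
\begin{proof}
We have
\[
M^H_t=e^{-\alpha(t\wedge\tau_{s_0})}H(S_{t\wedge\tau_{s_0}})
+{\bf 1}_{\{t\ge\tau_{s_0}\}}\,e^{-\alpha\tau_{s_0}}
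\big(\widetilde W_{t-\tau_{s_0}}-\widetilde W_0\big).
\]
By (\ref{roots}), the first term is a linear combination of two stopped
exponential martingales. By the strong Markov property, $\widetilde W$ is a
martingale for the filtration $({\cal F}_{\tau_{s_0}+u})$. If $\tau$ is a bounded
stopping time, then $(\tau-\tau_{s_0})^+$ is one for that filtration, so the
second term has mean zero at $\tau$. Thus it is a martingale too. The other
claims hold because $H\ge g$, $H(s_0)\ge v$, and $\widetilde W$ is a majorant for
the shifted process which is exact at the finite time $\rho-\tau_{s_0}$.
\end{proof}

Let $f(x)=x^{-\gamma^-}(K-x)$. Since
\begin{equation}\label{f}
f'(x)=(1-\gamma^-)\,x^{-\gamma^--1}(b_0-x),
\end{equation}
the maximum of $f$ over $[s_0,\infty)$ is $f(\max(s_0,b_0))$. Under each of (a),
(b), (c), this maximum is at most $v\,s_0^{-\gamma^-}$. Therefore
$H(x)=v\,(x/s_0)^{\gamma^-}$ dominates $g$ on $[s_0,\infty)$. It is also bounded
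there, and $H(s_0)=v$. On $\{\tau_{s_0}=\infty\}$ we have $\rho=\infty$ and
$M^H_t\to0=G_\infty$. Together with Lemma \ref{glue}, this shows that $M^H$ is
exact at $\rho$. So $V(s,0,1)=H(s)$, and $\rho$ is optimal.

Under (a) we have $v\ge s_0^{\gamma^-}f(b_0)>s_0^{\gamma^-}f(s_0)=g(s_0)$, and
under (b) the inequality $v>g(s_0)$ is assumed. In both cases $b_1<s_0$ by
(\ref{v}), so $\rho=\tau_{b_1}\wedge\tau_{\eta,0}$. Under (c), (\ref{v}) gives
$s_0\le b_1$, so $\rho=\tau_{s_0}$.\qed

\subsection{Proof of Theorem \ref{main} (iv)}\label{fourth}

For $b\in[s_0,b_0]$, let $H_b$ be the unique linear combination of $x^{\gamma^+}$
and $x^{\gamma^-}$ which is tangent to $K-x$ at $b$. That is,
\[
H_b(x)=p\,(x/b)^{\gamma^+}+q\,(x/b)^{\gamma^-},\qquad
p+q=K-b,\qquad \gamma^+p+\gamma^-q=-b.
\]
Solving,
\[
p=\frac{(1-\gamma^-)(b_0-b)}{\gamma^+-\gamma^-}\ge0,\qquad
q=\frac{\gamma^+(K-b)+b}{\gamma^+-\gamma^-}>0.
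\]
In particular $H_b>0$, and $H_{b_0}(x)=(K-b_0)(x/b_0)^{\gamma^-}$. Since
$e^z>1+z$ for $z\ne0$,
\begin{equation}\label{tangent}
H_b(be^z)\,\ge\,p(1+\gamma^+z)+q(1+\gamma^-z)\,=\,K-b(1+z)\,>\,K-be^z,
\qquad z\ne0.
\end{equation}
Thus $H_b>g$ everywhere except at $b$, where $H_b=g$.

Let $s_0\le a<b\le b_0$. The function $x^{-\gamma^-}(H_b(x)-H_a(x))$ is monotone,
being affine in $x^{\gamma^+-\gamma^-}$. By (\ref{tangent}) it is positive at $a$
and negative at $b$, so it is positive at $s_0$. Hence the continuous map
$b\mapsto H_b(s_0)$ increases strictly on $[s_0,b_0]$, from $K-s_0$ to
$(K-b_0)(s_0/b_0)^{\gamma^-}$. By the assumption of (iv), it takes the value $v$
at exactly one point $b_*\in[s_0,b_0)$, and $b_*=s_0$ precisely when $v=K-s_0$.
This proves existence and uniqueness for (\ref{system0}), whose last two
equations say that $e_1^*x^{\gamma^+}+e_2^*x^{\gamma^-}=H_{b_*}(x)$.

Now let $b$ be the point of $[b_*,b_0]$ nearest to the starting price $s$. The
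formula in (iv) reads $V(s,0,1)=H_b(s)$. Since $H_b\ge g$ and
$H_b(s_0)\ge H_{b_*}(s_0)=v$, Lemma \ref{glue} provides the majorant $M=M^{H_b}$.
We check that it is exact at $\tau^*$.
\begin{itemize}
\item
If $b_*\le s\le b_0$, then $\tau^*=0$ and $M_0=H_s(s)=G_0$.
\item
If $s>b_0$, then $\tau^*=\tau_{b_0}$. The function $H_{b_0}$ is bounded on
$[b_0,\infty)$ and equals $g$ at $b_0$, so $M_{t\wedge\tau^*}\to G_{\tau^*}$
boundedly, whether or not $\tau^*$ is finite.
\item
If $s<b_*$, the price leaves $(s_0,b_*)$ in finite time, and $M$ is bounded until
then. If it leaves at $b_*$, the exit time is $\tau^*$, and
$H_{b_*}(b_*)=g(b_*)$. If it leaves at $s_0$, then $\tau^*=\rho$, and the last
sentence of Lemma \ref{glue} applies.
\end{itemize}
By Lemma \ref{exact}, $V(s,0,1)=H_b(s)$ and $\tau^*$ is optimal. By
(\ref{tangent}), this value exceeds $g(s)$ when $s\ne b$.

It remains to compare $\tau^*$ with $\tau^\circ$. If $b_1\le s_0$, then
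$\rho=\tau_{b_1}\wedge\tau_{\eta,0}$ and the two times agree. If $b_1>s_0$, then
$b_*=s_0$ by (\ref{v}), so $\tau^*=\tau_{b_0}$ and
$\tau^\circ=\tau_{b_0}\wedge\tau_{b_1}$. These agree unless $m=\min(s,b_1)>b_0$.
In that case $\tau^\circ=\tau_m$, and optional sampling and (\ref{f}) give
\[
\ee_{s,0,1}[G_{\tau^\circ}]=(K-m)(s/m)^{\gamma^-}=s^{\gamma^-}f(m)
<s^{\gamma^-}f(b_0)=V(s,0,1).
\]
This completes the proof of (iv).\qed

\section{Numerical Example and Discussion}\label{discussion}

The exceptional situation in Theorem \ref{main}(iv) does occur. Take
$K=\alpha=\lambda=1$, $\mu_1=0$ and $\sigma_1^2=2$. Then $\beta^+=2$,
$\beta^-=-1$, and $R(s)=(1-s)/2+s^2/6$ on $(0,1]$. The level $b_1$ maximises
$s(1-s)/2-s^3/6$, so $b_1=\sqrt2-1$.

Take also $\sigma_0=1$ and $\mu_0=-5/4$, which gives $\gamma^-=-1/2$ and
$b_0=1/3$. With $s_0=1/4$ we are in case (iv), and $b_*=s_0$. The starting price
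$s=2/5$ lies between $b_0$ and $b_1$. From there, $\tau^\circ=0$ earns $0.6$,
whereas $\tau^*=\tau_{1/3}$ earns $\sqrt{10/27}\approx0.6086$.

\subsection{Comparison with Other Proofs}

The argument above replaces the following parts of \cite{AZ}.
\begin{itemize}
\item
Case (ii) is verified there through the existence, uniqueness and regularity
theory for viscosity solutions of variational inequalities. The shape of the
stopping region is then found separately for $\mu_1\le\alpha$ and $\mu_1>\alpha$,
and uniqueness for (\ref{system}) by explicit elimination. Here $b_1$ is the
maximum point of one function, smooth fit is the vanishing of a derivative at that
point, and convexity does the rest for all drifts at once.
\item
Case (iii) uses there McKean's theorem, an auxiliary stopping problem, and
separate verifications for the sub-cases. Here the three conditions give one
inequality and one martingale.
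\item
Case (iv) uses there two-sided exit transforms, an auxiliary intersection point,
a convexity analysis which depends on whether $\gamma^+\ge1$, a generalised It\^o
formula, and the sign of the generator on the stopping interval. Uniqueness of
$b_*$ is deduced afterwards from that of the value function. Here the existence
and uniqueness of $b_*$, the domination of the gain, and the optimality of
stopping on $[b_*,b_0]$ all come from (\ref{tangent}).
\end{itemize}

One could also approach Theorem \ref{main} through the general theory for
one-dimensional diffusions \cite{DK,CI,LZ}. That route requires reducing
(\ref{problem}) to two one-dimensional problems and quoting a characterisation of
their value functions, after which the two smallest majorants still have to be
identified. The proof above needs no such characterisation, because the explicit
functions $U$ and $H_b$ prove optimality directly through Lemma \ref{exact}.

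\section*{Appendix}

We prove the uniqueness claimed in Theorem \ref{main}(ii), keeping the notation
of Steps 1 and 2 in Section \ref{second}.

\medskip\noindent
{\bf Lemma A.1.}
{\it The solution of (\ref{system}) found in Step 2 is the only one in
$\bfR^3\times(0,K)$.}

\begin{proof}
Let $(\bar c_1,c,\bar d_2,b)$ be any such solution. The first two equations are
those which define $(c_1,d)$, so $\bar c_1=c_1$ and $\bar d_2=d+c$. The last two
then say that $R(s)+c\,s^{\beta^-}$ is tangent to $K-s$ at $b$. Subtracting the
fourth from the third gives
\[
(1-\beta^-)\,c\,b^{\beta^-}=K-\big(R(b)-bR'(b)\big).
\]
As $R$ is convex, $R(b)-bR'(b)\le\sup R<K$, and so $c>0$. Hence
$R(s)+c\,s^{\beta^-}$ is strictly convex, and lies strictly above its tangent
$K-s$ for $s\ne b$. In other words, $s^{-\beta^-}(K-s-R(s))$ has maximum $c$,
attained only at $b$. Therefore $c=c_2$, $b=b_1$ and $\bar d_2=d_2$.
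\end{proof}

\end{document}
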